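\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\val}{val}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Sig}{\Sigma_2^{\mathrm p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\problem}[3]{\par\medskip\noindent\textsc{#1}\par\noindent
\begin{tabularx}{\linewidth}{|lX}\textbf{Given:}&#2\\ \textbf{Task:}&#3\end{tabularx}\par\medskip}

\title{The Limits of Commitment for Robust Stable Sets\\ in Bipartite and Interval Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recoverable robust optimization with commitment, a solution is chosen, up to $k$ elements fail, and up to $\ell$ elements may be added to the surviving ones. Hommelsheim, Megow, Muluk and Peis solved two stable set problems in this model for a single failure and asked about general budgets. We show how far their results extend.

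For unit weights in bipartite graphs, with both budgets in the input, the approximation threshold is exactly $2$. The empty set or an arbitrary maximum stable set achieves this factor, and every smaller constant factor is $\Sig$-hard. The exact problem is $\Sig$-complete already for $\ell=1$, but polynomial for every fixed $k$.

For weighted interval graphs with one failure and $p$ additions, we reduce the exponent of the running time from $O(p^3)$ to $2p+8$ and show that, under the Strong Exponential Time Hypothesis, it cannot drop below $p+1$. If $k=\ell$ is part of the input, the weighted interval problem is $\Sig$-complete.
\end{abstract}

\section{Introduction}

Recoverable robust optimization~\cite{LLMS} judges a plan by what it is worth after a disruption and a limited repair. In many applications the repair may not revoke earlier promises: after a cancellation, a hotel can accept new guests, but it cannot turn away those who still hold a booking. Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} formalized this requirement as \emph{recoverable robust optimization with commitment}. We study their model for stable sets.

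\paragraph{Robust Stable Set with Commitment.}
We are given a graph $G=(V,E)$ on $n$ vertices, weights $w\colon V\to\mathbb{Q}_{\ge0}$, and budgets $k$ and $\ell$. We choose a stable set $S$, the \emph{first-stage solution}. An adversary deletes a set $F\subseteq V$ of at most $k$ vertices, which need not lie in $S$. A \emph{second-stage solution} is then a stable set $T$ with
\[
S\setminus F\subseteq T\subseteq V\setminus F\qquad\text{and}\qquad |T\setminus S|\le\ell ,
\]
and $T\setminus S$ is the \emph{recourse}. Let $\val(S,F)$ be the largest weight of such a set $T$. We define
\[
\val(S)=\min_{|F|\le k}\val(S,F)\qquad\text{and}\qquad\opt=\max_{S\text{ stable}}\val(S).
\]
The decision version asks whether $\opt\ge t$ for a given target $t$.

For example, take the path $a,b,c,d$ with unit weights and $k=\ell=1$. The set $\{a,d\}$ has value $2$, because either vertex can be replaced by its neighbor. The set $\{a,c\}$ has value $1$: when $a$ fails, the commitment to $c$ blocks both remaining vertices. Thus the quality of a maximum stable set depends on how few of its vertices suffice to block the rest of the graph.

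Two stable set problems are shown to be tractable in~\cite{HMMP}. The first is the unweighted problem in bipartite graphs for $k=\ell=1$, whose weighted version is NP-hard. The second is the weighted problem in interval graphs for $k=1$ and constant $\ell=p$, where the algorithm makes $O(n^{p^2(p+3)})$ guesses. The complexity for general $k$ and $\ell$ is left open there.

\subsection{Our Contribution}

We prove lower bounds for both problems and complement them with algorithms; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
& budgets & result\\
\midrule
bipartite, & $k,\ell$ in the input & factor $2$ polynomial, factor $2-\eps$ is $\Sig$-hard\\
unweighted & $k$ in the input, $\ell\ge1$ fixed & $\Sig$-complete\\
& $k$ fixed, $\ell$ in the input & time $n^{O(k^2)}$\\
\midrule
interval, & $k=1$, $\ell=p\ge1$ fixed & time $O(n^{2p+8})$, not $O(n^{p+1-\eps})$ under SETH\\
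weighted & $k=1$, $\ell$ in the input & strongly NP-complete, W[2]-hard in $\ell$\\
& $k=\ell$ in the input & $\Sig$-complete\\
\bottomrule
\end{tabular}
\caption{Overview. SETH is the Strong Exponential Time Hypothesis.}\label{tab}
\end{table}

\paragraph{Bipartite Graphs.}
With unit weights, there is a $2$-approximation that either promises nothing or promises an arbitrary maximum solution. Our main result is that this rule is optimal in bipartite graphs. Unless the polynomial hierarchy collapses, no polynomial-time algorithm achieves a better constant factor, even with an NP oracle. In the hard instances, $k$ is much larger than~$\ell$. An unbounded $k$ is necessary, since we also extend the polynomial-time result of~\cite{HMMP} to every fixed $k$ and arbitrary $\ell$.

\paragraph{Interval Graphs.}
For one failure and $p$ additions, we show that the best possible exponent is linear in $p$ under SETH, and we determine the leading coefficient up to a factor of two. The lower bound uses the recourse budget to pass information between distant parts of the time line. A related construction gives $\Sig$-completeness for $k=\ell$, a regime in which the robust matroid problem is solved by the greedy algorithm~\cite{HMMP}.

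\subsection{Further Related Work}

Commitment has also been studied for submodular objectives under a cardinality constraint~\cite{MRV}. For $\ell\ge n$, the empty first-stage solution is optimal, and computing its value is the most vital nodes problem. With unit weights, that problem is polynomial in bipartite graphs~\cite{BTT} and in interval graphs~\cite{HLW}. Hence the unweighted bipartite problem is easy both without recourse and with unlimited recourse.

Without commitment, the recoverable robust versions of many NP-hard problems are $\Sigma_3^{\mathrm p}$-complete~\cite{GLW,GW}. Recoverable robust shortest path is $\Sigma_3^{\mathrm p}$-hard for recovery rules under which the repair itself is NP-hard~\cite{JKZ}. These results do not apply here, since our nominal problems and our repair problems are polynomial. A reduction from domination was recently used for a different, NP-complete interdiction problem in bipartite graphs~\cite{IKKKO}.

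Our reductions use several known devices. The test systems in Lemma~\ref{lem:program} are in the spirit of the set systems of Lund and Yannakakis~\cite{LY}. Splitting the variables of a formula into groups follows P\u{a}tra\c{s}cu and Williams~\cite{PW}. Encoding edges by distinct pairwise sums and protecting an element by $k+1$ copies are standard. The notions of private backup and bounded regret, which both of our algorithms build on, come from~\cite{HMMP}.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $X+v$ and $X-v$ for adding and removing one element. The open and closed neighborhoods of a vertex set $X$ are $N(X)$ and $N[X]$, and $\alpha(G)$ is the maximum size of a stable set. For unit weights,
\begin{equation}\label{eq:unit}
\val(S,F)=|S\setminus F|+\min\bigl\{\ell,\ \alpha(G-F-N[S\setminus F])\bigr\},
\end{equation}
which can be evaluated in polynomial time in bipartite graphs. In weighted interval graphs, $\val(S,F)$ is computed by the usual dynamic program with a counter for the added intervals. Both decision problems therefore belong to $\Sig$, and to NP if $k$ is fixed.

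Let $\varphi(x,y)$ be a Boolean formula in two blocks of variables. A \emph{witness} is an assignment $x$ for which $\varphi(x,\cdot)$ is unsatisfiable. Deciding whether a witness exists is $\Sig$-complete, even if $\varphi$ is in 3-CNF~\cite{Sto,Wra}. We also use the gap form of the hardness of set cover with bounded sets, due to Trevisan~\cite{Tre} and based on~\cite{LY,Fei}.

\begin{theorem}[\cite{Tre}]\label{thm:cover}
For every constant $C$ there are a constant $B$ and a polynomial-time algorithm that maps a Boolean formula to a universe $U$, a family of subsets of $U$ of size at most $B$, and an integer $t\in[|U|]$, with the following property. If the formula is satisfiable, then at most $t$ of the sets suffice to cover $U$. Otherwise, every cover has at least $Ct$ sets.
\end{theorem}

SETH~\cite{IP} states that for every $\delta>0$ there is an $r$ such that $r$-SAT with $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. Finally, by Tur\'an's theorem, a graph with $s\ge1$ vertices and $m$ edges has a stable set of size at least $s^2/(s+2m)$.

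\section{Robust Stable Set in Bipartite Graphs}

\problem{Unweighted Robust Bipartite Stable Set (RBSS)}{A bipartite graph $G$ with unit weights, and integers $k,\ell\ge1$.}{Find a stable set $S$ maximizing $\val(S)$.}

\begin{theorem}\label{thm:main}
The following holds for \textsc{RBSS}.
\begin{enumerate}
\item[(a)] A solution of value at least $\opt/2$ can be found in polynomial time.
\item[(b)] Fix $\eps\in(0,1)$. With $k$ and $\ell$ in the input, it is $\Sig$-hard to distinguish $\opt\ge2\ell$ from $\opt\le(1+\eps)\ell$. A solution of value at least $\opt/(2-\eps)$ cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$, nor in polynomial time with an NP oracle unless $\Sig=\mathrm P^{\mathrm{NP}}$.
\item[(c)] For every fixed $\ell\ge1$, with $k$ in the input, the decision version is $\Sig$-complete.
\end{enumerate}
\end{theorem}

\subsection{The Approximation Threshold}

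For a maximum stable set $S$ of a graph $H$, define its \emph{blocking number}
\[
\gamma(S)=\min\{|D| : D\subseteq S,\ N(D)=V(H)\setminus S\}.
\]
The lower bound has three steps. We first show that \textsc{RBSS} contains the problem of maximizing $\gamma(S)$. We then build a graph in which $\gamma(S)$ is essentially the sum of two set cover numbers, one for each side of the bipartition. Finally, we arrange that both numbers are large only if $S$ encodes a witness. Losing one of the two summands gives the factor $2$.

\begin{lemma}\label{lem:blow}
Let $H$ be a nonempty bipartite graph and let $d\ge\ell\ge1$ be integers. Obtain $G$ by replacing each vertex of $H$ by $d+\ell$ copies and each edge by a complete bipartite graph between the copies. Set $k=\alpha(G)-d$.
\begin{enumerate}
\item[(i)] If $S$ is a maximum stable set of $H$, then the set $\hat S$ of all copies of its vertices satisfies $\val(\hat S)\ge\min\{d+\ell,\gamma(S)\}$.
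\item[(ii)] If a stable set $S'$ of $G$ has $\val(S')>d$, then its projection $S$ to $H$ is a maximum stable set with $\gamma(S)\ge\val(S')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\alpha(G)=(d+\ell)\alpha(H)$.

(i) Let $|F|\le k$ and $K=\hat S\setminus F$. Then $|K|=d+j$ for some $j\ge0$, and $|F\setminus\hat S|\le j$. We may assume $|K|<\min\{d+\ell,\gamma(S)\}$, as otherwise no recourse is needed. Then $j<\ell$, and some vertex $v\notin S$ has no neighbor in the projection of $K$. At least $d+\ell-j\ge\ell$ copies of $v$ survive. Adding $\ell$ of them to $K$ gives a solution of size at least $d+\ell$.

(ii) Write $|S'|=\alpha(G)-j$. Deleting as many vertices of $S'$ as possible shows that
$d<\val(S')\le\max\{d-j,0\}+\ell$. Since $\ell\le d$, this forces $j<\ell$. Hence $|S'|>(d+\ell)(\alpha(H)-1)+d$, so $S$ is a maximum stable set and $|S'|>d$.

Let $D\subseteq S$ attain $\gamma(S)$. Choose $K\subseteq S'$ of size $\max\{d,\gamma(S)\}$ that contains a copy of every vertex of $D$. The set $F=\hat S\setminus K$ has size at most $k$, and every vertex outside $\hat S$ has a neighbor in $K$. Thus $d<\val(S')\le\val(S',F)=|K|$, and so $|K|=\gamma(S)\ge\val(S')$.
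\end{proof}

A \emph{system} over a label set $L$ consists of a nonempty universe and a list of subsets of it, each carrying a label from $L$. Its \emph{cover function} $\tau$ assigns to $X\subseteq L$ the minimum number of sets with labels in $X$ that cover the universe, or $\infty$ if there is no such cover.

\begin{lemma}\label{lem:graph}
Given two systems over $L$ with cover functions $\tau^+$ and $\tau^-$, and an integer $\Gamma\ge1$ in unary, one can construct in polynomial time a bipartite graph $H$ whose maximum stable sets are sets $S_X$ indexed by $X\subseteq L$, such that $X$ can be read off from $S_X$ and
\[
0\ \le\ \gamma(S_X)-\min\{\Gamma,\tau^+(X)\}-\min\{\Gamma,\tau^-(L\setminus X)\}\ \le\ |L| .
\]
\end{lemma}

\begin{proof}
Let $U^+$ and $U^-$ be the universes, and let $m\ge1$ bound the number of sets in either system. The vertex set of $H$ is partitioned into the following complete bipartite \emph{blocks}.
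\begin{itemize}
\item For each $i\in L$ there is a block with sides $V_i^+$ and $V_i^-$, both of size $m$.
\item For each sign $\sigma\in\{+,-\}$ and $j\in[\Gamma]$ there is a block with sides $U_j^\sigma$ and $C_j^\sigma$. Here $U_j^\sigma$ is a copy of $U^\sigma$, and $|C_j^\sigma|=|U^\sigma|+1$.
\end{itemize}
Each set $A$ of system $\sigma$ with label $i$ is represented by its own vertex of $V_i^\sigma$, which we join to all $\Gamma$ copies of every element of $A$. The graph is bipartite, with the sets $V_i^+$, $C_j^+$ and $U_j^-$ on one side.

A stable set meets at most one side of each block. The set $S_X$ consisting of all $C_j^\sigma$, all $V_i^+$ with $i\in X$, and all $V_i^-$ with $i\notin X$ is stable and contains a largest side of every block. So the sets $S_X$ are exactly the maximum stable sets.

Suppose $D\subseteq S_X$ dominates all copies of $U^+$. Either $D$ meets each of the $\Gamma$ sets $C_j^+$, or it misses some $C_j^+$. In the latter case it contains representatives of a cover of $U^+$ with labels in $X$. Conversely, each of these two options dominates all copies. The number of vertices needed is therefore exactly $\min\{\Gamma,\tau^+(X)\}$. The same holds for $U^-$ and $L\setminus X$, and no vertex serves both signs. All remaining vertices outside $S_X$ are dominated by one further vertex per label.
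\end{proof}

In the next lemma, the set $X$ has to record an assignment $x$ together with a run of the algorithm of Theorem~\ref{thm:cover} on $\varphi(x,\cdot)$. This lifts a gap for NP to a gap for $\Sig$.

\begin{lemma}\label{lem:program}
Fix an integer $C\ge5$. Given $\varphi(x,y)$, one can construct in polynomial time two systems over a set $L$, with cover functions $\tau^+$ and $\tau^-$, and a polynomially bounded integer $\Gamma\ge C|L|\ge C$, such that:
\begin{enumerate}
\item[(i)] If a witness exists, then $\min\{\tau^+(X),\tau^-(L\setminus X)\}\ge\Gamma$ for some $X\subseteq L$.
\item[(ii)] From any $X$ with $\min\{\tau^+(X),\tau^-(L\setminus X)\}>3\Gamma/C$, a witness can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three constructions on systems.
\begin{itemize}
\item \emph{Multiples.} The union of $r$ copies of a system on disjoint universes has cover function $r\tau$.
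\item \emph{Minima.} Given systems on $U_1$ and $U_2$, take the universe $U_1\times U_2$ with the sets $A_1\times U_2$ and $U_1\times A_2$, keeping the labels. A subfamily covers the product if and only if it covers one of the factors. The cover function is thus $\min\{\tau_1,\tau_2\}$.
\item \emph{Tests.} Let $\mathcal Q$ be a family of nonempty subsets of $L$ of size at most $3$. Take as universe all $Y\subseteq L$ with $|Y|<C$ that contain no member of $\mathcal Q$. For each $i\in L$, take the set $\{Y:i\notin Y\}$ with label $i$. The universe is closed under taking subsets, so the sets with labels in $Z$ fail to cover it exactly if $Z$ belongs to it. Hence the cover function satisfies $\tau_{\mathcal Q}(X)\le3$ if $X$ contains a member of $\mathcal Q$, and $\tau_{\mathcal Q}(X)\ge C$ otherwise.
\end{itemize}

\emph{A common universe.} For an assignment $x$, apply Theorem~\ref{thm:cover} to $\varphi(x,\cdot)$, and let $t_x$ be the resulting threshold. Let $M$ be a polynomial bound, independent of $x$, on the size of the resulting universe. Take $\lceil M/t_x\rceil$ disjoint copies of the instance and identify their elements with an initial segment of $[M^2]$. Add the rest of $[M^2]$ as one more set, and call the resulting family $\mathcal A_x$. If $\varphi(x,\cdot)$ is satisfiable, then $\mathcal A_x$ contains a cover of $[M^2]$ of size at most $t_x\lceil M/t_x\rceil+1\le2M$. Otherwise, every cover has size at least $CM$.

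Each $\mathcal A_x$ is contained in the polynomial-size family $\mathcal B$ that consists of all subsets of $[M^2]$ of size at most $B$ and all final segments of $[M^2]$.

\emph{The labels.} The map $x\mapsto\mathcal A_x$ is computable in polynomial time. We can therefore construct in polynomial time a circuit of fan-in at most two with input $x$ that has, for each $A\in\mathcal B$, a gate $g_A$ with value $1$ if and only if $A\in\mathcal A_x$. Let $L$ consist of the labels $(g,0)$ and $(g,1)$ for all gates $g$, including the inputs. Let $X_x\subseteq L$ be the set of labels that describe the gate values on input $x$.

A \emph{fault} is a set of at most three labels that assigns values to a non-input gate and its predecessors in violation of its truth table. Let $\mathcal Q^+$ be the family of faults, and let $\mathcal Q^-$ be the family of pairs $\{(g,0),(g,1)\}$. Let $\tau_0$ be the cover function of $\mathcal B$ when each $A$ has label $(g_A,1)$. Then $\tau_0(X_x)$ is the minimum size of a cover in $\mathcal A_x$. The three constructions give polynomial-size systems with
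\[
\tau^+=|L|\cdot\min\{\tau_0,\,M\tau_{\mathcal Q^+}\}\qquad\text{and}\qquad\tau^-=|L|\cdot M\tau_{\mathcal Q^-}.
\]
Set $\Gamma=CM|L|$.

(i) Let $x$ be a witness. Then $\tau_0(X_x)\ge CM$, the set $X_x$ contains no fault, and $L\setminus X_x$ contains no pair from $\mathcal Q^-$. So $X=X_x$ is as required.

(ii) Since $\tau_{\mathcal Q^-}(L\setminus X)>3$, the set $X$ contains a label of every gate. Select one for each gate. Since $\tau_{\mathcal Q^+}(X)>3$, the selected labels contain no fault. They therefore form $X_x$, where $x$ consists of the selected input values. Now $\tau_0(X_x)\ge\tau_0(X)>3M$, so $\varphi(x,\cdot)$ is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\alpha=\alpha(G)$ and $\beta=\min_{|F|\le k}\alpha(G-F)$. Then $\opt\le\beta$ and $\opt\le\max\{\alpha-k,0\}+\ell$. If $\alpha-k\ge\ell$, return a maximum stable set, whose value is at least $\alpha-k\ge\opt/2$. Otherwise $\opt\le\min\{\beta,2\ell\}$, and we return the empty set, whose value is $\min\{\beta,\ell\}$.

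For the other parts, apply Lemmas~\ref{lem:program} and~\ref{lem:graph} to a formula $\varphi$. If a witness exists, then some maximum stable set of $H$ has $\gamma(S_X)\ge2\Gamma$. Conversely, suppose that $\gamma(S_X)>(1+4/C)\Gamma$. As $|L|\le\Gamma/C$, the two minima in Lemma~\ref{lem:graph} sum to more than $(1+3/C)\Gamma$. Each is at most $\Gamma$, so each exceeds $3\Gamma/C$, and we can compute a witness.

(b) Take $C\ge8/\eps$ and apply Lemma~\ref{lem:blow} with $d=\ell=\Gamma$. If a witness exists, then $\opt\ge2\ell$. From any solution of value greater than $(1+\eps/2)\ell$, we can compute a witness. This proves the hardness of the gap problem.

Since $2\ell/(2-\eps)>(1+\eps/2)\ell$, a $(2-\eps)$-approximation algorithm yields a witness whenever one exists. A candidate witness can be verified with an NP oracle, which gives $\Sig=\mathrm P^{\mathrm{NP}}$. If $\varphi=\neg\psi(x)$ has no $y$-variables, then the witnesses are the satisfying assignments of $\psi$ and can be verified directly. An algorithm without oracle thus gives $\mathrm P=\mathrm{NP}$.

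(c) Take $C=\max\{5,\ell\}$, so that $\Gamma\ge\ell$, and apply Lemma~\ref{lem:blow} with $d=2\Gamma-\ell$. Since $2\Gamma>d$ and $2\Gamma>(1+4/C)\Gamma$, we have $\opt\ge2\Gamma$ if and only if a witness exists.
\end{proof}

\subsection{The Algorithm for a Fixed Number of Failures}

\begin{theorem}\label{thm:fixed}
\textsc{RBSS} can be solved in time $n^{O(k^2)}$, where the exponent does not depend on $\ell$.
\end{theorem}

Every maximum stable set has value at least $\alpha(G)-k$. For $k=\ell=1$, it is shown in~\cite{HMMP} that a better solution consists of vertices of degree one. We prove that in general this remains true up to a small core. For a stable set $S_0$, let $Z(S_0)$ be the set of vertices with more than $k$ neighbors in~$S_0$.

\begin{lemma}\label{lem:core}
If $\val(S)>\alpha(G)-k$, then there is $S_0\subseteq S$ with $|S_0|\le6k^2+10k$ such that every vertex of $S\setminus S_0$ has at most one neighbor outside $Z(S_0)$.
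\end{lemma}

\begin{proof}
Let $G_0=G-N[S]$, so that $|S|+\alpha(G_0)\le\alpha(G)$. Take a maximum matching of $G_0$, with $\mu$ edges and $\delta$ exposed vertices. By K\H{o}nig's theorem, $\alpha(G_0)=\mu+\delta$. If $\delta\ge k$, then deleting $k$ exposed vertices gives $\val(S)\le|S|+\mu+\delta-k\le\alpha(G)-k$, a contradiction. So the adversary can delete all exposed vertices, and
\[
|S|+\tfrac12|V(G_0)|\ \ge\ |S|+\mu\ \ge\ \val(S)\ >\ \alpha(G)-k\ \ge\ \tfrac n2-k .
\]
With $n=|S|+|N(S)|+|V(G_0)|$, this yields $|N(S)|<|S|+2k$.

A \emph{private backup} of $u\in S$ is a vertex whose only neighbor in $S$ is $u$. Let $S_2$ be the set of vertices of $S$ without a private backup, and let $s=|S_2|$. Choose one private backup for each vertex of $S\setminus S_2$, and let $X$ be the rest of $N(S)$. Then $|X|<s+2k$.

Define an auxiliary graph on $S_2$ as follows. Every $v\in X$ with $N(v)\cap S\subseteq S_2$ has at least two neighbors in $S_2$, and we join two of them by an edge. Suppose this graph has a stable set $F$ of size $k$. Then every vertex of $N(S)$ has a neighbor in $S\setminus F$, so $\val(S,F)\le|S|-k+\alpha(G_0)\le\alpha(G)-k$, a contradiction. Tur\'an's theorem now gives $s^2<k(3s+4k)$. Hence $s<4k$ and $|X|<6k$.

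Let $S_0$ consist of $S_2$ and, for each $v\in X$, of $k+1$ neighbors of $v$ in $S$, or all of them if there are fewer. Then $|S_0|\le4k+6k(k+1)$. A vertex $u\in S\setminus S_0$ is adjacent only to its chosen backup and to vertices of $X$. Each of the latter has $k+1$ neighbors in $S_0$, because $u$ was not selected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For each stable set $S_0$ of size at most $6k^2+10k$, let $G'=G-Z(S_0)$, and let $D$ be the set of vertices outside $N[S_0]$ that have degree at most one in $G'$. Form a candidate by adding an arbitrary maximal stable subset of $D$ to $S_0$. One maximum stable set of $G$ is a further candidate. We evaluate each candidate in time $n^{k+O(1)}$ using~\eqref{eq:unit} and return the best one.

If $\opt\le\alpha(G)-k$, the maximum stable set is optimal. Otherwise let $S$ be optimal, and take $S_0$ from Lemma~\ref{lem:core}, so that $S\setminus S_0\subseteq D$. Every vertex of $Z(S_0)$ keeps a neighbor in $S_0$ after any $k$ deletions. Hence stable supersets of $S_0$ have the same value in $G$ and in $G'$, and we work in $G'$.

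We claim that $\val(S+v)\ge\val(S)$ whenever $v\in D\setminus S$ and $S+v$ is stable. Let $T$ be a second-stage solution for $S$ and $F$. If $v\in F\cup T$, then $T$ is also one for $S+v$. Otherwise, add $v$ to $T$ and remove the neighbor of $v$ if it lies in $T$. That neighbor is not in $S$, so we obtain a second-stage solution for $S+v$ of size at least $|T|$. This proves the claim.

We may thus assume that $S\setminus S_0$ is a maximal stable subset of $D$. Every edge inside $D$ is a connected component of $G'$, and two maximal stable subsets of $D$ differ only in their choice of endpoints of such edges. So an automorphism of $G'$ maps $S$ to the candidate built from $S_0$, and this candidate is optimal.
\end{proof}

\section{Robust Stable Set in Interval Graphs}

As in~\cite{HMMP}, we call the vertices \emph{jobs}. Distinct jobs may have the same interval.

\problem{$(k,\ell)$-Robust Interval Scheduling ($(k,\ell)$-RIS)}{A set $I$ of $n\ge1$ jobs, each a nonempty half-open interval with a nonnegative weight.}{Find a set $S$ of pairwise disjoint jobs maximizing $\val(S)$.}

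\begin{theorem}\label{thm:one}
For every fixed $p\ge1$, the problem $(1,p)$-\textsc{RIS}
\begin{enumerate}
\item[(a)] can be solved with $O(n^{2p+8})$ arithmetic operations, and
\item[(b)] cannot be solved in time $O(n^{p+1-\eps})$ for any $\eps>0$, unless SETH fails.
\end{enumerate}
If $p$ is part of the input, the decision version is NP-complete and W[2]-hard with parameter $p$. All lower bounds hold for polynomially bounded integer weights.
\end{theorem}

\subsection{The Algorithm for One Failure}

Write $a\prec b$ if job $a$ ends no later than job $b$ starts, and let $I(a,b)=\{j\in I:a\prec j\prec b\}$. For a solution $S=\{s_1\prec\dots\prec s_m\}$, let $s_0$ and $s_{m+1}$ be fixed dummy jobs before and after all others. The sets $I(s_i,s_{i+1})$ are the \emph{gaps} of $S$. For a subset $P$ of their union, define
\begin{equation}\label{eq:pool}
\val_P(S)=w(S)+\min\Bigl\{\min_{f\in I}\omega(P-f),\ \min_{i\in[m]}\bigl[\omega\bigl((P\cup I(s_{i-1},s_{i+1}))-s_i\bigr)-w(s_i)\bigr]\Bigr\}.
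\end{equation}
Here $\omega(J)$ is the maximum weight of at most $p$ disjoint jobs in $J$, which can be computed in time $O(pn)$ after sorting. The value $\val_P(S)$ is monotone in $P$ and equals $\val(S)$ when $P$ is the union of all gaps.

\begin{lemma}\label{lem:gaps}
For every $S$ there is a union $P$ of at most $p+1$ gaps with $\val_P(S)=\val(S)$.
\end{lemma}

\begin{proof}
Sort the nonempty gaps by nonincreasing weight of their heaviest job. Select the first $p+1$, or all if there are fewer, and let $P$ be their union. Fix $F$ with $|F|\le1$. Let $W=I(s_{i-1},s_{i+1})$ if $F=\{s_i\}$, and $W=\emptyset$ otherwise. It suffices to find an optimal recourse inside $P\cup W$.

Take an optimal recourse $R$ with the fewest jobs outside $P\cup W$, and suppose that $j$ is such a job. Then $j$ lies in an unselected gap, so $p+1$ gaps were selected. Call a gap \emph{blocked} if one of its jobs lies in $F$ or intersects a job of $R-j$. Each job of $R-j$ outside $W$ blocks only its own gap. The jobs of $R\cap W$ together block at most two gaps. The set $F$ blocks at most one gap, and none if $W\ne\emptyset$. In all cases at most $|R-j|+1\le p$ gaps are blocked.

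We can therefore replace $j$ by the heaviest job of an unblocked selected gap. The weight does not decrease, which contradicts the choice of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Enumerate the $O(n^{2p+2})$ unions $P$ of at most $p+1$ sets $I(a,b)$. For each $P$, we maximize $\val_P(S)$ over all solutions $S$ that intersect no job of $P$. Since $\val_P(S)\le\val(S)$, Lemma~\ref{lem:gaps} shows that the best pair $(P,S)$ gives an optimal solution.

For fixed $P$, the first term of the minimum in~\eqref{eq:pool} is a constant, and every other term depends only on three consecutive jobs of $S$. So the minimum has $O(n^3)$ possible values $\lambda$. For each $\lambda$ not exceeding the constant, we find a heaviest $S$ all of whose terms are at least $\lambda$. This is a longest path problem in an acyclic digraph whose nodes are the pairs $a\prec b$ and whose $O(n^3)$ arcs are the admissible triples. Each $P$ thus takes $O(n^6)$ operations.
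\end{proof}

\subsection{The Lower Bound for One Failure}

We pass through an intermediate problem. A \emph{test network} is an acyclic digraph with a source and a sink, possibly with parallel arcs. Every arc $e$ has an integer \emph{reward} $r(e)$ and is of one of two kinds:
\begin{itemize}
\item a \emph{supply arc}, with an integer value $x(e)\ge0$, or
\item a \emph{test arc}, with a level $q(e)\in\{0,\dots,p\}$ and an integer threshold $\theta(e)\ge0$.
\end{itemize}
By a \emph{path} we mean a source--sink path. We require that every path contains exactly $p$ supply arcs. We also require that only one arc $e_0$ leaves the source, and that it is a test arc with reward, level and threshold zero.

For a path $\Pi$, let $z_q(\Pi)$ be its total reward plus the sum of its $q$ largest supply values. The path is \emph{good} if $z_{q(e)}(\Pi)\ge\theta(e)$ for all its test arcs $e$. In particular, a good path has $z_0(\Pi)\ge0$.

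\begin{lemma}\label{lem:network}
Deciding whether a test network with $a$ arcs has a good path reduces to $(1,p)$-\textsc{RIS} with $O(pa)$ jobs. The weights are integers polynomial in $p$, $a$ and the absolute values of the numbers in the network. The reduction takes near-linear time in the size of its output.
\end{lemma}

\begin{proof}
We may assume that a path exists and that every node lies on one. Let $\bar x$ be the largest supply value, and let $\Lambda=1+p\bar x+\sum_e|r(e)|$. Then $z_p(\Pi)<\Lambda$ for every path $\Pi$.

\emph{Construction.} Subdivide each arc $e$ by a new node $v_e$ into two \emph{main arcs}. Parallel to each main arc, add a \emph{detour}, a chain of $p$ arcs with new inner nodes. Number all nodes $0,\dots,\nu$ in topological order. The \emph{slot} of a node $v$ is the interval $[2v,2v+1)$. We place the following \emph{short jobs} in the slots.
\begin{itemize}
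\item For a supply arc $e$, a \emph{supply job} of weight $x(e)$ fills the slot of $v_e$. We set $c(e)=0$.
\item For a test arc $e$, a \emph{test job} of weight $c(e)=\Lambda+\theta(e)+(p-q(e))\bar x$ fills the slot of $v_e$. The same slot contains $p-q(e)$ pairwise disjoint \emph{spare jobs} of weight $\bar x$.
\end{itemize}
Every main or detour arc $(u,v)$ becomes a \emph{long job} $[2u+1,2v)$ of weight $M(v-u)$ plus an offset. The first main arc of $e$ has offset $r(e)-c(e)$, and the second has offset zero. The first arc of a detour has the offset of its main arc minus $\Lambda$, and the other detour arcs have offset zero. For each supply arc $e$, we extend the detour job ending at $v_e$ so that it also covers the slot of $v_e$. This creates no new intersection between long jobs.

Let $M$ be one more than the sum of $\Lambda$, all absolute offsets, and all weights of short jobs. The target is $t=M\nu-\Lambda$. For a path $\Pi$, let $S_\Pi$ consist of its main jobs and test jobs. Then $w(S_\Pi)=M\nu+z_0(\Pi)$.

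\emph{Good paths give robust solutions.} Let $\Pi$ be good. If no job of $S_\Pi$ fails, we keep $S_\Pi$. If a main job fails, we add its detour and obtain weight $t+z_0(\Pi)\ge t$. If the test job of $e$ fails, the available jobs are its $p-q(e)$ spare jobs and the $p$ supply jobs of $\Pi$. An optimal recourse takes all the spare jobs and the $q(e)$ heaviest supply jobs, which results in weight exactly
\begin{equation}\label{eq:test}
t+z_{q(e)}(\Pi)-\theta(e).
\end{equation}
Hence $\val(S_\Pi)\ge t$.

\emph{Robust solutions give good paths.} Consider any set $T$ of disjoint jobs with $w(T)\ge t$. By the choice of $M$, the differences $v-u$ of its long jobs sum to $\nu$. These jobs therefore follow a path $\Pi$, with some main arcs replaced by their detours. The short jobs of $T$ lie in the slots of nodes $v_e$ with $e\in\Pi$. Call the jobs of $S_\Pi\setminus T$ the \emph{defects} of $T$. Each defect costs at least $\Lambda$, even after counting its detour or spare jobs. With two defects we would have $w(T)\le M\nu+z_p(\Pi)-2\Lambda<t$. So $T$ has at most one defect.

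Now let $\val(S)\ge t$. Let $f_1$ and $f_2$ be the main jobs of $e_0$, and let $T_i$ be an optimal second-stage solution when $f_i$ fails. Since $e_0$ lies on every path, $f_i$ is the only defect of $T_i$. Thus $T_i$ contains the detour of $f_i$, whereas $T_{3-i}$ contains $f_i$ itself. As $S-f_{3-i}\subseteq T_{3-i}$, no job of the detour of $f_i$ belongs to $S$. This detour has $p$ jobs, so it equals $T_i\setminus S$.

It follows that $f_1\in S$, and that $S$ arises from $T_1$ by replacing the detour by $f_1$. Hence $S$ consists of $S_\Pi$ for some path $\Pi$, possibly together with supply jobs.

Suppose $S$ contains the supply job of $e$, and let the first main job of $e$ fail. A second-stage solution of weight at least $t$ keeps the second main job of every arc of $\Pi$, so it follows $\Pi$. It must then use the detour ending at $v_e$, which intersects the supply job. This is a contradiction, so $S=S_\Pi$. Formula~\eqref{eq:test} holds for every path, and it shows that $\Pi$ is good.
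\end{proof}

Tests express only lower bounds. In the next proof we make their slacks sum to zero on every path, which turns them into equations.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]
We reduce from the following covering problem. Given sets $A_{q,y}\subseteq[m]$ for $0\le q\le p$ and $0\le y<h$, are there $y_0,\dots,y_p$ with $\bigcup_qA_{q,y_q}=[m]$?

Let $K=m(p+1)$ and $o_q=2h\sum_{i=1}^q(p+1-i)$. The network is the series composition of $e_0$ and the following parts.
\begin{itemize}
\item For each $i\in[p]$ there is a bundle of parallel supply arcs, one for each integer $d$ with $|d|<h$. This arc has value $K(2h(p+1-i)+d)$ and reward $-m(p+1-i)d$.
\item For each $j\in[m]$ there is a part with nodes $(q,\beta)$, where $0\le q\le p+1$ and $\beta\in\{0,1\}$. It is entered at $(0,0)$ and left at $(p+1,1)$. For each $q\le p$, each $\beta$ and each $y$, it has a test arc from $(q,\beta)$ to $(q+1,\beta')$, where $\beta'=1$ if and only if $\beta=1$ or $j\in A_{q,y}$. This arc has level $q$, threshold $K(o_q+y)$ and reward $y$.
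\end{itemize}
A path $\Pi$ corresponds to a choice of numbers $d_i$ and $y_{j,q}$ such that every $j\in[m]$ lies in $\bigcup_qA_{q,y_{j,q}}$. Its supply values decrease with $i$. Writing $r$ for its total reward, we obtain
\[
z_q(\Pi)=K(o_q+u_q),\qquad\text{where } u_q=\frac rK+d_1+\dots+d_q .
\]
So $\Pi$ is good if and only if $r\ge0$ and $u_q\ge y_{j,q}$ for all $j$ and $q$. Moreover, every path satisfies
\begin{equation}\label{eq:sum}
\sum_{j=1}^m\sum_{q=0}^pu_q=r+m\sum_{i=1}^p(p+1-i)d_i=\sum_{j=1}^m\sum_{q=0}^py_{j,q}.
\end{equation}
On a good path, \eqref{eq:sum} forces $y_{j,q}=u_q$ for all $j$ and $q$. Hence $u_0,\dots,u_p$ define a cover. Conversely, given a cover $y_0,\dots,y_p$, choose $y_{j,q}=y_q$ and $d_i=y_i-y_{i-1}$. Then $u_q-y_q$ does not depend on $q$, so it is zero by~\eqref{eq:sum}. In particular $r=Ky_0\ge0$, and the path is good.

By Lemma~\ref{lem:network}, the covering problem reduces to $(1,p)$-\textsc{RIS} with $n=O(p^2mh)$ jobs and weights polynomial in $p$, $m$ and $h$. By adding isolated jobs of weight zero, we may assume $n=\Theta(p^2mh)$.

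Given a CNF formula with $v$ variables and $m$ clauses, split the variables into $p+1$ groups of size $\lceil v/(p+1)\rceil$, adding dummy variables if necessary. Let $A_{q,y}$ be the set of clauses satisfied by the $y$th assignment to group $q$, so that $h=2^{\lceil v/(p+1)\rceil}$. A cover exists if and only if the formula is satisfiable. For fixed $p$ and $0<\eps<1$, an $O(n^{p+1-\eps})$-time algorithm would decide this in time $2^{(1-\eps/(p+1))v}(mv)^{O(1)}$, contradicting SETH.

Taking $p+1=v$ and $h=2$ proves NP-hardness. Taking $A_{q,y}$ to be the closed neighborhood of the $y$th vertex of a graph gives a parameterized reduction from \textsc{Dominating Set} with solution size $p+1$, which is W[2]-hard~\cite{DF}.
\end{proof}

\subsection{The Lower Bound for Many Failures}

\begin{theorem}\label{thm:many}
If $k=\ell$ is part of the input, the decision version of $(k,\ell)$-\textsc{RIS} is $\Sig$-complete, even for polynomially bounded integer weights.
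\end{theorem}

\begin{proof}
We first construct an instance with $k<\ell$. Let $\varphi(x,y)$ be a 3-CNF formula with $m\ge1$ nonempty clauses. Define a graph $H$ whose vertices are the literals of the $x$-variables and the occurrences of literals in clauses. Two occurrences are adjacent if they lie in the same clause or are complementary. An $x$-literal is adjacent to the occurrences of its complement. Then $x$ is a witness if and only if its true literals together with any $m$ occurrences span an edge. Let $k$ be the number of occurrences minus $m$.

\emph{Items.} The \emph{items} are the vertices and edges of $H$. Number the vertices $1,\dots,h$, and let $B=6h^3$ and $Q=7hB$. Vertex $i$ has \emph{size} $a_i=B+2hi^2+i$, and edge $ij$ has size $Q-a_i-a_j$. We claim that a set of items has total size $Q$ if and only if it consists of an edge and its two endpoints.

Indeed, $B<a_i\le3B/2$. So all vertices together have size less than $Q$, while any two edges have size greater than $Q$. A set of size $Q$ thus contains exactly one edge $ij$. Its vertices have total size $a_i+a_j\in(2B,3B]$, so there are exactly two of them. The sum $a_i+a_j$ determines $i+j<2h$ and $i^2+j^2$, and hence $\{i,j\}$. This proves the claim.

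\emph{Gadgets.} Each $x$-variable has a gadget for its two literals, and every other item has a gadget of its own. Let $g$ be the number of gadgets and $\Lambda=g+Q+2$. The gadgets occupy disjoint time windows. A window consists of a core segment and, for each of its one or two items, a segment at a separate end of the window. For an item of size $a$, we create
\begin{itemize}
\item a \emph{center} of weight $a+2$ that fills the segment of the item,
\item $a+1$ pairwise disjoint \emph{leaves} of weight $2$ inside that segment, and
\item a \emph{key} of weight $M-a-2$ that fills the rest of the window.
\end{itemize}
Each gadget also has $k+1$ \emph{reserves} that fill the whole window. They have weight $M-2\Lambda$ in the gadgets of occurrences and $M-\Lambda$ in all other gadgets. Here $M$ is $(2k+3)\Lambda$ plus the total weight of all centers and leaves. Set
\[
\ell=g+Q\qquad\text{and}\qquad t=gM-2k\Lambda+Q .
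\]

\emph{Witnesses give robust solutions.} Let $x$ be a witness, and let $S$ contain the keys of all items except the false $x$-literals. Given $F$, we treat each gadget as follows. If its key in $S$ has failed, we add a surviving reserve. Otherwise we add the center of the same item, unless it has failed. This uses at most $g$ jobs. Compared with $gM$, we lose $2\Lambda$ for each failed occurrence key and at most $\Lambda$ for any other failed job.

Unless $F$ consists of $k$ occurrence keys, the weight is therefore at least $gM-(2k-1)\Lambda\ge t$. In the remaining case, the true literals and the $m$ occurrences with surviving keys span an edge. For this edge and its endpoints, we use all leaves instead of the centers. This increases both the weight and the number of added jobs by $Q$, so we reach $t$ with $\ell$ additions.

\emph{Robust solutions give witnesses.} Let $\val(S)\ge t$. By the choice of $M$, every set of disjoint jobs of weight at least $t$ has exactly one key or reserve in each gadget. Consequently, $S$ contains no center or leaf: otherwise the adversary deletes the key of that item, and all remaining keys and reserves of the gadget are blocked.

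Let $F$ consist of $k$ occurrence keys, and let $T$ be an optimal second-stage solution. The \emph{profit} of a gadget is the weight of $T$ in it minus the number of jobs of $T\setminus S$ in it. The total profit is
\begin{equation}\label{eq:profit}
w(T)-|T\setminus S|\ \ge\ t-\ell\ =\ g(M-1)-2k\Lambda .
\end{equation}
If $T$ uses the key of an item of size $a$, then the center and leaves of that item contribute at most $a+1$ to the profit. The gadget then has profit at most $M-1$. Equality requires that the key lies in $S$ and that $T$ contains the center or all leaves. If $T$ uses a reserve, the profit is the weight of the reserve, minus one if it is not in $S$. The $k$ gadgets hit by $F$ must use reserves.

If $S$ contained a reserve, we could choose $F$ outside its gadget, since there are more than $k$ occurrences. The total profit would be at most $gM-(2k+1)\Lambda$, which contradicts~\eqref{eq:profit} because $\Lambda>g$. So $S$ consists of keys.

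For every choice of $F$, the gadgets hit by $F$ now have profit $M-1-2\Lambda$, and the others have profit at most $M-1$. By~\eqref{eq:profit}, all these bounds are tight and $|T\setminus S|=\ell$. In particular, $S$ contains exactly one key for each $x$-variable, which defines an assignment $x$. Furthermore, $|T\setminus S|$ equals $g$ plus the total size of the items whose leaves are used. These items thus have total size $Q$, so they form an edge with its endpoints, and their keys lie in $S\setminus F$. As $F$ was arbitrary, $x$ is a witness.

\emph{Equal budgets.} Finally, add $\ell-k$ isolated jobs of weight $t$ and allow $\ell$ deletions. Given a solution of value at least $t$ for the old instance, include all new jobs. Either one of them survives, or at most $k$ old jobs fail, so the value is still at least $t$. Conversely, the adversary may delete all new jobs together with any $k$ old ones. Hence the answer does not change.
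\end{proof}

\section{Conclusion and Future Research}

For unweighted stable sets in bipartite graphs, commitment is tractable for every fixed number of failures. Once the budgets are part of the input, the elementary factor $2$ is the best possible constant unless $\mathrm P=\mathrm{NP}$. Our reduction uses $k\gg\ell$, so it would be interesting to determine the approximability for $k\le\ell$. We also do not know whether the problem is fixed-parameter tractable in $k$.

For weighted interval scheduling with one failure, the optimal exponent lies between $p+1$ and $2p+8$ under SETH. The remaining factor of two arises because the algorithm guesses two bounding jobs for each relevant gap, while the lower bound stores one number per gap. Closing it is a natural next step.

\end{document}
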